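\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\BV}{\ensuremath{\mathrm{QF\_BV2}_{bw}}}
\newcommand{\qf}{\llbracket f\rrbracket_{\text{int-}k}}

\title{A Short Proof that Verification of Quantized\\
Neural Networks is PSPACE-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henzinger, Lechner and \v{Z}ikeli\'c proved that bit-exact verification of
quantized neural networks against bit-vector specifications is PSPACE-hard.
Their reduction uses deep gadgets to assemble the truth tables of a quantified
boolean formula. In this paper, we derive the theorem directly from the
definition of PSPACE. Our network has one layer, which returns each input
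together with its rounded half. If bit positions are read as time steps, then
halving is a delay by one step, so bit-wise equations can state that the input
is the run of a Turing machine. Correctness follows from a single induction.
The proof also shows that hardness persists when all biases are zero and all
weights and bit-shifts are zero or one.
\end{abstract}

\section{Introduction}

Neural networks are often deployed in quantized form, with fixed-point
arithmetic in place of floating-point arithmetic. This saves time and memory,
but it changes the function that the network computes. A guarantee for the
deployed network must therefore account for rounding.

The verification problem asks whether a network meets a given specification on
all inputs. For real-valued ReLU networks and linear specifications, deciding
whether a counterexample exists is \NP-complete \citep{katz,sl}. For quantized
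networks and bit-vector specifications, with the bit-width written in binary,
\citet{hlz} showed that the problem is \PSPACE-hard. They reduce from TQBF,
the truth problem for quantified boolean formulas, and most of their proof is
spent on representing the quantifiers.

In this paper, we show that the quantifiers can be bypassed. A deterministic
polynomial-space computation is a table with polynomially many rows, one for
each bit of memory, and exponentially many columns, one for each step. We give
each row to the network as a single number. Halving these numbers moves the
table one column to the right, which aligns every configuration with its
successor. One bit-wise equation per row then checks all steps at once, and
the zeros that enter from the left serve as the initial configuration. The
argument relies on no earlier hardness result, not even that of TQBF.

We begin by fixing the model and reviewing the known routes to the theorem.
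We then state the theorem, sketch our proof and compare it with those routes.
The complete proof is in the appendix.

\section{Background and Related work}

We use the model of \citet{hlz}. In a network $f$ of bit-width $k$, every
neuron holds a vector of $k$ bits, read as an integer in $\{0,\dots,2^k-1\}$.
A layer with inputs $x_1,\dots,x_n$ computes its $i$-th output as
\begin{equation}\label{eq:layer}
 y_i=\max\Big\{0,\ \min\Big\{2^{N_i}-1,\
 \Big\lfloor 2^{-k_i}\Big(\sum_{j=1}^n w_{ij}x_j+b_i\Big)\Big\rfloor
 \Big\}\Big\}.
\end{equation}
The integers $w_{ij}$ and $b_i$ are the weights and the bias, and
$k_i,N_i\in\{0,\dots,k\}$ are the bit-shift and the cut-off value. We write
$\qf$ for the composition of the layers. As in the original theorem, all
numerical parameters, including $k$ and $N_i$, are written in binary. The
unsigned reading of bit-vectors is also that of the original proof; a remark
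in the appendix covers two's complement.

\subsection{Verification of quantized neural networks}

Specifications belong to the logic \BV{} of \citet{kfb}. Its terms are built
from bit-vector variables and constants by bit-wise conjunction ($\&$),
disjunction ($|$) and negation ($\sim$). Its formulas are boolean combinations
of equations between terms. The logic has neither shifts nor arithmetic, and
its satisfiability problem is \NP-complete.

Given $f$, $k$ and a formula $\psi$ over the outputs, the \emph{verification
problem} is to decide whether
\begin{equation}\label{eq:valid}
 \qf(x)=y\ \Longrightarrow\ \psi(y)
\end{equation}
holds for all $x$ and $y$. Its \emph{dual} is to decide whether
$\qf(x)=y\land\neg\psi(y)$ is satisfiable. The inputs are unconstrained, so a
lower bound for these problems also applies when a predicate on inputs is
allowed.

\subsection{Existing hardness proofs}

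\citet{hlz} assign one bit position to each valuation of the universal
variables of a quantified boolean formula. They use three kinds of gadget. The
first provides the all-ones vector. The second builds the periodic bit pattern
of a universal variable. The third isolates a truth table for an existential
variable and replicates it, so that the variable depends only on those
quantified before it. \citet{als} complement the theorem with upper bounds in
a related model, and take the lower bound from \citet{hlz}.

A second route leads through bit-vector logic. \citet{fkb} showed that
satisfiability becomes \PSPACE-complete when a shift by one is added to \BV;
see also \citet{kfb}. This is the result closest to ours, and one can obtain
the theorem from it by simulating the shifts with neurons. The work is then
done by their reduction. It also starts from TQBF, and it also has to enumerate
the universal valuations and restrict the dependencies of the existential
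variables.

\subsection{Origins of the ingredients}

The ideas that we combine are known. Reading bit positions as time steps
underlies the correspondence between bit-vector formulas and sequential
circuits \citep{sk}, which \citet{fkb} use for their upper bound. The all-ones
gadget of \citet{hlz} already compares a vector with its shift by one and
argues by induction along the bits. Describing a machine step by propositional
formulas goes back to \citet{cook}, and iterating such a description is a
standard source of \PSPACE-hardness \citep[e.g.][]{fs}. Our contribution is
the observation that comparing vectors with their halves is, by itself, enough
for the whole theorem.

\section{Hardness of Verification of Quantized Neural Networks}

The first sentence below is the theorem of \citet{hlz}. The second records
what our reduction gives in addition.

\begin{theorem}[Complexity of verification]\label{thm:main}
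The verification problem for quantized neural networks with output predicates
in \BV{} is \PSPACE-hard, and so is its dual. This holds even for networks with
one layer, zero biases, and weights and bit-shifts in $\{0,1\}$.
\end{theorem}

\begin{proof}[Proof sketch]
The appendix gives all details. Encode the configurations of a
polynomial-space machine by $n$ bits, so that the initial configuration is
$0^n$ and the first bit signals acceptance. Let the propositional formulas
$\delta_1,\dots,\delta_n$ compute the next configuration. Take bit-width
$k=2^n$, the network
\[
 y_i=x_i,\qquad z_i=\lfloor x_i/2\rfloor\qquad(1\le i\le n),
\]
and the predicate
\[
 \psi:=\Big(\bigwedge_{i=1}^n y_i=\delta_i^{bw}(z_1,\dots,z_n)\Big)
 \Longrightarrow y_1\neq 0,
\]
where $\delta_i^{bw}$ is $\delta_i$ evaluated bit-wise. View $y$ and $z$ as
tables with $n$ rows and $k$ columns (Figure~\ref{fig:run}). The table $z$ is
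$y$ moved one column to the right, with $0^n$ entering on the left. So the
premise of $\psi$ holds on exactly one input, the one that lists the first $k$
steps of the run. On that input, $y_1\ne0$ says that the machine accepts.
\end{proof}

\begin{figure}[ht]
\[
\begin{array}{l|cccc}
 & c_1&c_2&c_3&c_4\\\hline
 y_1=6 &0&1&1&0\\
 y_2=12&1&1&0&0
\end{array}
\qquad\qquad
\begin{array}{l|cccc}
 & c_0&c_1&c_2&c_3\\\hline
 z_1=3&0&0&1&1\\
 z_2=6&0&1&1&0
\end{array}
\]
\caption{Halving as a delay, for $\delta(v_1,v_2)=(v_2,\neg v_1)$ and $k=4$.
The equations $y_1=z_2$ and $y_2={\sim}z_1$ force the columns of $y$ to be the
iterates $c_1,\dots,c_4$ of $c_0=(0,0)$.}
\label{fig:run}
\end{figure}

Three steps common to both earlier routes are absent from this proof. We do
not pass from machines to quantified formulas, which is the recursive
construction behind the hardness of TQBF. We construct no vectors that
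enumerate valuations. And we enforce no dependencies between variables. Nothing
new has to be prepared in their place, since our only preparation, writing one
machine step as formulas, is already the first step in proving TQBF hard. The
network is simpler as well. The original one has depth linear in the number of
universal variables and uses exponentially large bit-shifts, whereas ours has
one layer and shifts by at most one bit.

Note that the reduction needs both the halving and the binary bit-width, unless
$\NP=\PSPACE$. If every output is a copy of an input, the dual problem is
satisfiability in \BV. If $k$ is written in unary, a counterexample can be
guessed and checked in polynomial time. In both cases the dual problem is in
\NP.

\section{Conclusion}

We gave a direct proof that verifying quantized neural networks against
bit-vector specifications is \PSPACE-hard. The bit-width provides exponentially
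many time steps, the specification checks one transition at each of them, and
a layer that rounds away one bit links each step to the next.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}

Fix $L\in\PSPACE$ and a deterministic one-tape Turing machine $M$ that decides
it. On input $w$, the machine stays within cells $1,\dots,s$, where $s>|w|$ is
a fixed polynomial in $|w|$. Its initial, accepting and rejecting states are
distinct. In state $q$ and reading $a$, it enters a state $q'$, writes a symbol
$a'$ and moves by $d\in\{-1,0,1\}$. In the two halting states we let it idle,
that is, $(q',a',d)=(q,a,0)$. Given $w$, we construct an instance of the
verification problem that is valid if and only if $w\in L$.

\medskip\noindent\emph{Configurations as bit strings.}
Describe a configuration by $n=O(s)$ bits: $S_q$ (the state is $q$), $H_p$ (the
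head is on cell $p$) and $T_{p,a}$ (cell $p$ holds $a$). List the bit of the
accepting state first. In each configuration exactly one of the formulas
$E_{q,p,a}:=S_q\land H_p\land T_{p,a}$ is true. Hence the next configuration is
given by the map $\gamma\colon\{0,1\}^n\to\{0,1\}^n$ with components
\[
 S_r\leftarrow\bigvee_{q'=r}E_{q,p,a},\qquad
 H_j\leftarrow\bigvee_{p+d=j}E_{q,p,a},\qquad
 T_{j,b}\leftarrow(T_{j,b}\land\neg H_j)\lor\bigvee_{p=j,\ a'=b}E_{q,p,a}.
\]
Each disjunction ranges over the triples $(q,p,a)$ that satisfy its subscript,
and an empty disjunction is $0$.

Let $u$ be the initial configuration on $w$. To move it to $0^n$, put
$\delta(v):=\gamma(v\oplus u)\oplus u$, where $\oplus$ is exclusive or. The
formulas $\delta_1,\dots,\delta_n$ for the components of $\delta$ arise from
those above by inserting negations. Define
\[
 c_0:=0^n,\qquad c_t:=\delta(c_{t-1})\quad(t\ge1),\qquad k:=2^n.
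\]
Then $c_t\oplus u$ is the configuration after $t$ steps, and it has the same
first bit as $c_t$ because $u$ is not accepting. Since $M$ is deterministic and
halts, it repeats no configuration before halting, so it halts in fewer than
$k$ steps. Therefore
\begin{equation}\label{eq:accept}
 w\in L\iff\text{one of $c_1,\dots,c_k$ has first bit $1$.}
\end{equation}

\medskip\noindent\emph{Reduction.}
The instance has bit-width $k$ and consists of the following.
\begin{enumerate}
\item \emph{The network.} It has inputs $x_1,\dots,x_n$ and one layer with
outputs $y_1,\dots,y_n,z_1,\dots,z_n$. Both $y_i$ and $z_i$ have weight $1$ on
$x_i$, weight $0$ on the other inputs, bias $0$ and cut-off value $k$. The
bit-shift is $0$ for $y_i$ and $1$ for $z_i$. As $0\le x_i\le 2^k-1$,
eq.~\eqref{eq:layer} gives $y_i=x_i$ and $z_i=\lfloor x_i/2\rfloor$.

\item \emph{The output predicate.} Let $\delta_i^{bw}$ be the term obtained
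from $\delta_i$ by reading its connectives bit-wise and $0$ as the zero vector.
The predicate is the \BV{} formula
\[
 \psi:=\Big(\bigwedge_{i=1}^n y_i=\delta_i^{bw}(z_1,\dots,z_n)\Big)
 \Longrightarrow y_1\neq0.
\]
\end{enumerate}
There are $3n$ neurons, each $\delta_i$ has $O(s)$ symbols, and $k$ has $n+1$
binary digits. The instance is thus computable in time polynomial in $|w|$.

\medskip\noindent\emph{Correctness of reduction.}
Number the bit positions $1,\dots,k$, starting from the most significant. Let
$y[t]\in\{0,1\}^n$ consist of the $t$-th bits of $y_1,\dots,y_n$, and define
$z[t]$ likewise. Since $z_i=\lfloor y_i/2\rfloor$,
\begin{equation}\label{eq:delay}
 z[1]=0^n,\qquad z[t]=y[t-1]\quad(2\le t\le k).
\end{equation}
The premise of $\psi$ says that $y[t]=\delta(z[t])$ at every position $t$. By
eq.~\eqref{eq:delay}, this means
\[
 y[1]=\delta(0^n),\qquad y[t]=\delta(y[t-1])\quad(2\le t\le k),
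\]
which by induction on $t$ is equivalent to $y[t]=c_t$ for all $1\le t\le k$.
As $y=x$, exactly one input satisfies the premise. On every other input $\psi$
holds vacuously. On this input, the bits of $y_1$ are the first bits of
$c_1,\dots,c_k$, so by eq.~\eqref{eq:accept} we have $y_1\neq0$ if and only if
$w\in L$.

Hence $\psi$ holds on all inputs if and only if $w\in L$, and the verification
problem is \PSPACE-hard. Applying the construction to the complement of $L$,
which is also in \PSPACE, reduces $L$ to the dual problem. \qed

\medskip\noindent\emph{Remark (signed inputs).}
The theorem also holds if bit-vectors are read in two's complement. The same
network then gives $y_i=\max\{0,x_i\}$ and $z_i=\lfloor y_i/2\rfloor$. So
eq.~\eqref{eq:delay} still holds, and $y$ ranges over all tables with
$y[1]=0^n$. List the bit of the rejecting state second. In $\psi$, replace
$\delta_i^{bw}(z)$ by $\delta_i^{bw}(z)\mathbin{\&}(y_1\,|\cdots|\,y_n)$, and
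replace the conclusion by $y_2=0$. The premise now says that each $y[t]$ equals
$0^n$ or $\delta(z[t])$. By induction, every column of a solution is one of
$c_0,c_1,\dots$. Moreover, the table with columns $c_0,\dots,c_{k-1}$ is a
solution, and it covers the run up to halting. Thus $y_2=0$ holds for all
solutions if and only if $M$ does not reject $w$.

\end{document}
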